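# An elementary proof of the oracle bounds for adaptive deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the oracle bounds of Kappus and Mabon for penalized spectral cutoff estimators in deconvolution with unknown errors. One argument covers both the model with a pure noise sample and the model of repeated measurements. A deterministic inequality removes the selected cutoff from the loss, after which Hoeffding's inequality at a single frequency suffices. The estimators and penalties are unchanged. We also show that one clause of the original statement needs a correction: when the noise sample is superpolynomially larger than the main sample, the constants cannot be independent of the error distribution. In that range we prove the same bound with a remainder depending on the first moment of the error.

**MSC 2010 subject classifications:** Primary 62G07; secondary 62G99.

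**Keywords and phrases:** Adaptive estimation, deconvolution, Hoeffding's inequality, oracle inequality, replicate observations.

**Contents**

1. Introduction
2. Statistical model and estimation procedure
3. Data driven cutoff selection and oracle bounds
4. Illustration: a very large noise sample
5. Concluding remarks
6. Proofs

## 1. Introduction

The subject of this paper is the proof of the main result of Kappus and Mabon [10, Theorem 3.1]. That result concerns the estimation of the density $f$ of a real random variable $X$ observed with an additive error $\varepsilon$ of unknown law, in two models.

**Model 1 (noise sample, NS).** The data are $Y_j=X_j+\varepsilon_j$, $1\le j\le n$, together with $\varepsilon_{-1},\dots,\varepsilon_{-M}$.

**Model 2 (replicate data, RD).** The data are $Y_{j,k}=X_j+\varepsilon_{j,k}$, $1\le j\le n$, $k=1,2$.

In each model the $X$'s are copies of $X$, the $\varepsilon$'s are copies of $\varepsilon$, and all of them are independent.

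Risk bounds for a fixed smoothing parameter go back to [11] for Model 1 and to [5] for Model 2. Penalized selection with a noise sample is studied in [4], in [8] on the circle, and in [3] for multiplicative errors. The theorem of [10] covers both models, allows $M<n$, and assumes no rate of decay for the characteristic functions.

Its proof, the only one we know for this selection rule, works on an event where the empirical characteristic functions are accurate at all frequencies simultaneously. The probability of that event is bounded by a result of [9], which rests on Talagrand's inequality and on the weighted empirical process bound of [12]. The proof also imports a moment lemma from [11] and the risk bounds for a fixed cutoff.

We need none of these results. Both the loss and the selection criterion are integrals over frequencies. Adding them suitably gives an integrand with an upper bound that does not involve the selected cutoff (Lemma 6.1). Expectations can then be taken one frequency at a time. What remains is a pair of elementary inequalities for a quotient of complex numbers (Lemma 6.3).

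The closest work in method is that of Duval and Kappus [6] and of Ammous, Dedecker and Duval [1]. They derive oracle bounds from Hoeffding's inequality for different, thresholded Fourier estimators, with known errors or none. We borrow that idea. The observation that a frequency dependent threshold makes the exceptional probabilities integrable is in [1, Remark 2.1]. The link between additive penalties and thresholding is classical, see [2]. Our treatment of the random denominator is a pathwise form of the argument of [11], and frequencywise comparisons with the penalty already occur in [10], inside the uniform event. The contribution here is to reduce the penalized rule of [10] entirely to one frequency.

We obtain the RD bound exactly as stated in [10]. We obtain the NS bound as stated for $M\le n$, and on every polynomial range $M\le n^A$. For unrestricted $M$, the claim in [10] that the constants do not depend on the distributions is false, as we show by an example. There we prove the same inequality, with a universal leading constant and a remainder depending only on $\mathbb E|\varepsilon|$. The original argument needs this moment too: the constant in [10, Lemma 6.2], which is applied to both $Y$ and $\varepsilon$, depends on a first moment bound.

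Section 2 defines the estimators and Section 3 states the oracle bounds. Section 4 presents the example and Section 5 contains some comments. The proofs are collected in Section 6.

## 2. Statistical model and estimation procedure

### 2.1. Notations

We write $h^*(u)=\int e^{iux}h(x)\,dx$ for the Fourier transform, $\|\cdot\|$ for the $\mathbb L^2(\mathbb R)$ norm, $a_+=a\vee0$, and $I_m=[-\pi m,\pi m]$. The relation $a\lesssim b$ means that $a$ is at most a numerical constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The frequency $u$ is usually omitted.

### 2.2. Assumptions and estimators

As in [10], we assume (A1) and (A2) in both models, and (A3) in the RD-model.

- **(A1)** The densities $f$ of $X$ and $f_\varepsilon$ of $\varepsilon$ belong to $\mathbb L^2(\mathbb R)$.
- **(A2)** $f_\varepsilon^*$ has no real zero.
- **(A3)** $f_\varepsilon$ is even.

Put $g=f^*$, $\phi=f_\varepsilon^*$ and $\psi=g\phi$. In the RD-model $\phi$ is real, continuous and nowhere zero, hence positive.

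In the NS-model, set $(r,N)=(1,M)$ and
$$
\hat\psi(u)=\frac1n\sum_{j=1}^n e^{iuY_j},\qquad \hat\phi(u)=\frac1M\sum_{j=1}^M e^{iu\varepsilon_{-j}}.
$$
In the RD-model, set $(r,N)=(2,n)$ and
$$
\hat\psi(u)=\frac1n\sum_{j=1}^n \frac{e^{iuY_{j,1}}+e^{iuY_{j,2}}}2,\qquad 
\hat\phi(u)=\Big(\frac1n\sum_{j=1}^n\cos\big(u(Y_{j,1}-Y_{j,2})\big)\Big)_+^{1/2}.
$$
In both cases let $\nu=n\wedge N$ and $T=\{u: N|\hat\phi(u)|^{2r}\ge1\}$. The estimators [10, (7)] are
$$
\check g=\frac{\hat\psi}{\hat\phi}\,\mathbf 1_T,\qquad 
\hat g=\frac{\check g}{1\vee|\check g|},\qquad 
\hat f_m(x)=\frac1{2\pi}\int_{I_m}e^{-iux}\hat g(u)\,du .
$$
Let $f_m$ be the function with Fourier transform $g\mathbf 1_{I_m}$. Since $\hat g$ is the projection of $\check g$ on the closed unit disc, which contains $g$,
$$
|\hat g|\le 1\wedge|\check g|\qquad\text{and}\qquad |\hat g-g|\le|\check g-g|. \tag{1}
$$

## 3. Data driven cutoff selection and oracle bounds

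Fix $\delta\ge0$ and put
$$
w(u)=(\log(e+|u|))^{-1/2-\delta},\qquad k_j^2(u)=\frac{\log j}{j\,w(u)^2}.
$$
With $c_1=8$ and $c_2=8/3$, define
$$
\hat p=\Big(\frac{64k_n^2}{|\hat\phi|^2}+\frac{c_rk_N^2|\hat\psi|^2}{|\hat\phi|^{2+2r}}\Big)\mathbf 1_T,
\qquad
p=\frac{64k_n^2}{|\phi|^2}+\frac{c_rk_N^2|g|^2}{|\phi|^{2r}}, \tag{2}
$$
and
$$
\widehat{\mathrm{pen}}(m)=\frac1{2\pi}\int_{I_m}\hat p,\qquad \mathrm{pen}(m)=\frac1{2\pi}\int_{I_m}p .
$$
The stochastic penalty is exactly [10, (10) and (11)], with the prescribed values of $\tau_Y$ and $\tau_\varepsilon$ inserted. In the RD-model, $\mathrm{pen}$ is exactly [10, (15)]. In the NS-model it is at most [10, (14)], whose second term has $|\phi|^4$ in place of $|\phi|^2$. Our upper bounds therefore also hold with that penalty.

Let $\mathcal M\subset(0,\infty)$ be a collection of cutoffs, and let $\hat m$ be any measurable choice of
$$
\hat m\in\operatorname*{argmin}_{m\in\mathcal M}\big\{-\|\hat f_m\|^2+\widehat{\mathrm{pen}}(m)\big\}. \tag{3}
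$$

**Theorem 3.1.** *There is a numerical constant $K$ such that, whenever $\max\mathcal M\le\sqrt\nu$,*
$$
\mathbb E\|f-\hat f_{\hat m}\|^2\le C^{ad}\inf_{m\in\mathcal M}\big\{\|f-f_m\|^2+\mathrm{pen}(m)\big\}+\frac C\nu \tag{4}
$$
*holds in each of the following cases:*

*(i) in the RD-model, with $C^{ad}=C=K$;*

*(ii) in the NS-model, if $M\le n^A$ with $A\ge1$, with $C^{ad}=KA$ and $C=K$;*

*(iii) in the NS-model, for all $M$ and $n$, with $C^{ad}=K$ and $C=K+4(\mathbb E|\varepsilon|)^3$.*

The theorem follows from a single inequality, which has a smaller remainder and needs no upper bound on the cutoffs.

**Proposition 3.2.** *Let $\nu\ge2$, and put*
$$
\mu_m=\min_{I_m}|\phi|,\qquad \kappa_m=1\vee\frac{\log N}{(1\vee N\mu_m^{2r})\log n}.
$$
*In both models, for every $m\in\mathcal M$,*
$$
\mathbb E\|f-\hat f_{\hat m}\|^2\lesssim \|f-f_m\|^2+\kappa_m\,\mathrm{pen}(m)+\nu^{-2}. \tag{5}
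$$

**Remark 1.** We have $\kappa_m=1$ whenever $N\le n$. This includes the two situations singled out as new in [10]: the RD-model and the NS-model with $M<n$.

## 4. Illustration: a very large noise sample

The next result shows that the restriction on $M$ in (ii) and the dependence on $\varepsilon$ in (iii) cannot both be removed.

**Proposition 4.1.** *Consider the NS-model with $\mathcal M=\{1,2\}$ and*
$$
f(x)=(1+\cos5x)\,\frac{1-\cos x}{\pi x^2}.
$$
*For every $n\ge4$ there are $M\ge n$ and an error law, satisfying (A1)–(A3) and having all moments finite, such that*
$$
\mathbb E\|f-\hat f_{\hat m}\|^2\ge\frac1{192\pi},\qquad\text{while}\qquad
\|f-f_2\|^2+\mathrm{pen}(2)\le C_\delta\frac{\log n}n .
$$
*Here $C_\delta$ depends only on $\delta$. The second inequality also holds for the larger penalty [10, (14)].*

Letting $n\to\infty$ contradicts [10, Theorem 3.1(i)] as printed. In the example, $\phi$ falls to order $M^{-1/2}$ on an interval of length about $1/M$, where $g$ vanishes. The fluctuations of $\hat\psi$ on this interval add about $(\log M)/n$ to the stochastic penalty, whereas the deterministic penalty receives only about $(\log n)/n$. The step of [10] that fails is the NS half of Corollary 6.4, whose details are omitted there.

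## 5. Concluding remarks

Although the cutoff is selected from an arbitrarily fine collection, no control of a supremum is needed. The weight $w$ serves only to make a Hoeffding tail integrable over the real line. This explains why $\delta=0$ is allowed and why (5) requires neither moments nor a bound on $\mathcal M$.

The difficulty of Section 4 disappears after a small change in the procedure. If $\log M$ is replaced by $\log(M\wedge n)$ in $k_M$, the proof below applies with $\log\nu$ in place of $\log N$ in (9). Then $\kappa_m$ becomes $1$, and (4) holds with numerical constants for all $M$ and $n$.

## 6. Proofs

### 6.1. Preliminaries

The first lemma is deterministic. It is the only step of the upper bounds that uses the minimality of $\hat m$.

**Lemma 6.1.** *For every $m\in\mathcal M$,*
$$
\pi\|f-\hat f_{\hat m}\|^2\le\int_{I_m}\big(|\hat g-g|^2+\hat p\big)+\int_{I_m^c}\Big(|g|^2+\big(2|\hat g|^2-\hat p\big)_+\Big).
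$$

*Proof.* Let
$$
F=\tfrac12\big|g-\hat g\mathbf 1_{I_{\hat m}}\big|^2+\big(\mathbf 1_{I_{\hat m}}-\mathbf 1_{I_m}\big)\big(|\hat g|^2-\hat p\big).
$$
By Parseval's identity, the first summand integrates to $\pi\|f-\hat f_{\hat m}\|^2$. By (3), the second has a nonnegative integral. It is thus enough to bound $F$, which we do using $\frac12|a+b|^2\le|a|^2+|b|^2$.

On $I_m$, either $F=\frac12|\hat g-g|^2$ or
$$F=\tfrac12|g|^2-|\hat g|^2+\hat p\le|\hat g-g|^2+\hat p.$$
Outside $I_m$, either $F=\frac12|g|^2$ or
$$F=\tfrac12|\hat g-g|^2+|\hat g|^2-\hat p\le|g|^2+2|\hat g|^2-\hat p.\qquad\square$$

The randomness at frequency $u$ is measured by
$$
Z=Z(u)=1\vee\sqrt n\,|\hat\psi-\psi|\vee\sqrt N\,|\hat\phi^r-\phi^r| .
$$

**Lemma 6.2.** *For each fixed $u$ and all $s\ge0$, we have $\mathbb P(Z>s)\le8e^{-s^2/4}$. In particular, $\mathbb EZ^8\lesssim1$.*

*Proof.* Hoeffding's inequality [7] states that an average of $k$ independent $[-1,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-kx^2/2}$. Apply it, with $x=s/\sqrt{2k}$, to the real and imaginary parts of the two averages in Section 2.2. Their means are $\psi$ and $\phi^r$. In the RD-model, taking the positive part can only reduce the distance to $\phi^2$. A union bound gives the claim for $s\ge1$, and it is trivial for $s<1$. $\square$

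### 6.2. Two bounds at a fixed frequency

The next lemma, again deterministic, bounds the two integrands of Lemma 6.1.

**Lemma 6.3.** *Let $\nu\ge2$ and $t(u)=\sqrt{8\log\nu}/w(u)$. Then*
$$
\big(2|\hat g|^2-\hat p\big)_+\le128|g|^2+2\cdot\mathbf 1_{\{Z>t\}}\qquad\text{on }\mathbb R, \tag{6}
$$
$$
|\hat g-g|^2+\hat p\lesssim Z^8\kappa_m\,p\qquad\text{on }I_m. \tag{7}
$$

*Proof of (6).* Since $|\hat g|\le1$, we may assume $Z\le t$ and $\hat p<2|\hat g|^2$. Then $u\in T$, and each of the two terms of $\hat p$ is less than $2|\hat\psi|^2/|\hat\phi|^2$. As $c_r\ge8/3$, it follows that
$$
|\hat\psi-\psi|^2\le8k_n^2<\tfrac14|\hat\psi|^2,\qquad 
|\hat\phi^r-\phi^r|^2\le8k_N^2<6|\hat\phi|^{2r}.
$$
Hence $|\hat\psi|\le2|\psi|$ and $|\phi|\le4|\hat\phi|$, so $|\hat g|\le|\hat\psi/\hat\phi|\le8|g|$.

*Proof of (7).* Note that $1/n\le2k_n^2$ and $1/N\le2k_N^2$.

If $u\notin T$, then $\hat g=\hat p=0$ and $\sqrt N|\phi|^r\le1+Z\le2Z$. The left side of (7) is then
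$$|g|^2\le\frac{4Z^2|g|^2}{N|\phi|^{2r}}\lesssim Z^2p.$$

Now let $u\in T$ and $\rho=\phi/\hat\phi$. Since $\rho>0$ when $r=2$,
$$
|\rho-1|\le|\rho^r-1|\le\frac Z{\sqrt N|\hat\phi|^r}\le Z,\qquad\text{and so}\qquad\frac1{|\hat\phi|}\le\frac{2Z}{|\phi|}. \tag{8}
$$
The identity $\check g-g=(\hat\psi-\psi)/\hat\phi+g(\rho-1)$, together with (1) and (8), gives
$$
|\hat g-g|^2\le2Z^2\Big(\frac1{n|\hat\phi|^2}+\frac{|g|^2}{N|\hat\phi|^{2r}}\Big)\lesssim Z^6p .
$$
For the penalty, insert $|\hat\psi|^2\le2|\psi|^2+2Z^2/n$ into (2):
$$
\hat p\lesssim\frac{k_n^2}{|\hat\phi|^2}+\frac{k_N^2|\psi|^2}{|\hat\phi|^{2+2r}}
+\frac{Z^2k_n^2}{|\hat\phi|^2}\cdot\frac{\log N}{N|\hat\phi|^{2r}\log n}. \tag{9}
$$
By (8), the first two terms are $\lesssim Z^6p$, and the first factor of the third is $\lesssim Z^4p$. Finally, $u\in T$ and (8) imply $N|\hat\phi|^{2r}\ge(2Z)^{-4}(1\vee N\mu_m^{2r})$, so the last factor is $\lesssim Z^4\kappa_m$. $\square$

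### 6.3. Proof of the oracle bounds

**Proof of Proposition 3.2.** Insert (6) and (7) into Lemma 6.1 and take expectations. Tonelli's theorem and Lemma 6.2 give
$$
\mathbb E\|f-\hat f_{\hat m}\|^2\lesssim\|f-f_m\|^2+\kappa_m\,\mathrm{pen}(m)+\int_{\mathbb R}e^{-t(u)^2/4}\,du .
$$
Since $w(u)^{-2}\ge\log(e+|u|)$ and $2\log\nu\ge2\log2>1$, the last integral is at most
$$
\int_{\mathbb R}(e+|u|)^{-2\log\nu}\,du=\frac{2e\,\nu^{-2}}{2\log\nu-1}\lesssim\nu^{-2}.\qquad\square
$$

**Proof of Theorem 3.1.** On $I_{\sqrt\nu}$ we have $|g-\hat g\mathbf 1_{I_{\hat m}}|\le2$, and outside it this difference equals $|g|$. Thus, for every $m\in\mathcal M$,
$$
\|f-\hat f_{\hat m}\|^2\le\|f-f_m\|^2+4\sqrt\nu. \tag{10}
$$
This settles the case $\nu=1$. For $\nu\ge2$, parts (i) and (ii) follow from (5), with $\kappa_m=1$ and $\kappa_m\le A$ respectively.

For (iii), assume $L=\mathbb E|\varepsilon|<\infty$ and fix $m\in\mathcal M$. If $\kappa_m\le4$, apply (5). Otherwise $M>n^4$, so $\nu=n$, and
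$$\mu_m^2<\frac{\log M}{4M\log n}\le n^{-4},$$
because $(\log x)/x$ decreases for $x\ge e$. Since $\phi(0)=1$ and $|\phi'|\le L$,
$$
n^2-1\le\frac1{\mu_m}-1\le\int_{I_m}|(1/\phi)'|\le L\int_{I_m}|\phi|^{-2}.
$$
The first term of $p$ therefore gives $\mathrm{pen}(m)\ge n/L$. Considering the cases $L\le\sqrt n$ and $L>\sqrt n$, we get
$$\sqrt n\le\frac nL+\frac{L^3}n\le\mathrm{pen}(m)+\frac{L^3}n,$$
and (10) yields the required bound for this $m$. $\square$

### 6.4. Proof of Proposition 4.1

This subsection is not used in the proof of the oracle bounds.

With $\Delta(u)=(1-|u|)_+$, we have
$$g(u)=\Delta(u)+\tfrac12\Delta(u-5)+\tfrac12\Delta(u+5).$$
Hence $f$ is a square integrable density, $f_2=f$, $\|f-f_1\|^2=1/(6\pi)$, and $g(u)=0$ for $1\le|u|\le4$.

*The error law.* Let $\ell\ge3$ be odd and $\eta=1/\ell$. Take $\varepsilon=G+\beta S$, where $G$ is standard normal, $\beta$ is Bernoulli with mean $1/(2+\eta)$, and $S$ is a sum of $\ell^3$ symmetric random signs, all independent. Then
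$$
\phi(u)=e^{-u^2/2}\,\frac{1+\eta+(\cos u)^{\ell^3}}{2+\eta}>0,
$$
so (A1)–(A3) hold, and all moments are finite.

For $u\in I_2$ let $d=\big||u|-\pi\big|$, so that $\cos u=-\cos d$. We have $1-d^2/2\le\cos d\le e^{-d^2/2}$ when $d\le\pi/2$, and $\cos u\ge0$ otherwise. It follows that
$$
\phi(u)\asymp\eta+(1\wedge\ell^3d^2),\qquad u\in I_2. \tag{11}
$$
In particular, $\phi\asymp\eta$ on $J=[\pi,\pi+\eta^2]$. We can therefore fix a numerical integer $B$ such that, with $M=B\ell^2$,
$$
3M^{-1/2}\le\phi\lesssim M^{-1/2}\quad\text{on }J,\qquad |J|=B/M .
$$
From now on $\ell$ is large enough that $M\ge n$.

*The deterministic penalty.* By (11), $\phi\asymp1$ on the support of $g$, and
$$
\int_{I_2}\phi^{-2}\lesssim1+\int_{\mathbb R}\frac{ds}{(\eta+\ell^3s^2)^2}=1+\frac\pi2 .
$$
Both versions of $\mathrm{pen}(2)$ are thus at most a constant depending on $\delta$ times
$$\frac{\log n}n+\frac{\log M}M\le\frac{2\log n}n .$$

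*The stochastic penalty.* Fix $u\in J$. Since $\psi(u)=0$, the variable $V=n|\hat\psi(u)|^2$ satisfies $\mathbb EV=1$ and
$$\mathbb EV^2=\frac{n+n(n-1)(2+|\psi(2u)|^2)}{n^2}\le3.$$
By the Cauchy–Schwarz inequality, $1\le\frac12+\sqrt{3\,\mathbb P(V\ge1/2)}$, so $\mathbb P(V\ge1/2)\ge1/12$. By Chebyshev's inequality, $|\hat\phi(u)-\phi(u)|\le2M^{-1/2}$ with probability at least $3/4$. The two samples are independent, so both events occur with probability at least $1/16$. When they do, $u\in T$ and $|\hat\phi(u)|\lesssim M^{-1/2}$, and the second term of (2) gives
$$\hat p(u)\gtrsim \frac{M\log M}n.$$

Let $Q\in[0,1]$ be the proportion of $J$ on which both events occur. Since $\mathbb EQ\ge1/16$, we have $\mathbb P(Q\ge1/32)\ge1/32$. On the event $\{Q\ge1/32\}$,
$$
\widehat{\mathrm{pen}}(2)-\widehat{\mathrm{pen}}(1)\gtrsim\frac{\log M}n .
$$
Keeping $n$ fixed, choose $\ell$ so large that this difference exceeds $1$. Because $|\hat g|\le1$, we have $\|\hat f_2\|^2-\|\hat f_1\|^2\le1$. Hence $\hat m=1$ on this event, and
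$$
\mathbb E\|f-\hat f_{\hat m}\|^2\ge\frac1{32}\|f-f_1\|^2=\frac1{192\pi}.\qquad\square
$$

## References

[1] Ammous, S., Dedecker, J., and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

[2] Barron, A., Birgé, L., and Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, 113:301–413.

[3] Brenner Miguel, S., Johannes, J., and Siebel, M. (2023). Multiplicative deconvolution under unknown error distribution. arXiv:2308.08423.

[4] Comte, F. and Lacour, C. (2011). Data-driven density estimation in the presence of additive noise with unknown distribution. *Journal of the Royal Statistical Society: Series B*, 73:601–627.

[5] Delaigle, A., Hall, P., and Meister, A. (2008). On deconvolution with repeated measurements. *The Annals of Statistics*, 36(2):665–685.

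[6] Duval, C. and Kappus, J. (2018). An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

[8] Johannes, J. and Schwarz, M. (2013). Adaptive circular deconvolution by model selection under unknown error distribution. *Bernoulli*, 19(5A):1576–1611.

[9] Kappus, J. (2014). Adaptive nonparametric estimation for Lévy processes observed at low frequency. *Stochastic Processes and Their Applications*, 124:730–758.

[10] Kappus, J. and Mabon, G. (2014). Adaptive density estimation in deconvolution problems with unknown error distribution. *Electronic Journal of Statistics*, 8:2879–2904.

[11] Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *Journal of Nonparametric Statistics*, 7(4):307–330.

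[12] Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli*, 15(1):223–248.
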